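\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\ten}{\boldsymbol}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\tF}{\widetilde F}
\newcommand{\tB}{\widetilde B}

\begin{document}
\title{A localization transition for second order eigenvector centrality\\ on sparse random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On large sparse networks, eigenvector centrality tends to collapse onto a few hubs. We show that the second order centrality of Arrigo, Higham and Tudisco, which combines scores across triangles through a power mean of exponent $p$, can avoid this collapse, and we locate the threshold. We consider networks on $n\to\infty$ nodes formed from independent random triangles whose probabilities lie within a constant factor of $d/n^2$, where $d$ is a large constant. For the purely second order measure with the binary triangle tensor, there is a critical exponent $p_c=-1/(\log_2d+O(1))$. For $p\le p_c$ the centrality is delocalized, and it recovers the centrality of the underlying model with error $O(d^{-1/2})$. Above $p_c$, beyond a window narrower than any power of $1/d$, almost all of its squared norm lies on $o(n)$ nodes. For equal probabilities, with $d$ triangles per node on average, $2^{-1/p_c}=d+3/4+O(1/\log d)$. The proof rests on a deterministic inequality that bounds the nonlinear eigenvector by a non-backtracking recursion. We also show that, for fixed $p<0$ and the random walk triangle tensor, recovery in the $1$-norm survives adversarial edits of bounded density confined to a small fraction of the network.
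\\[.5em]
\textbf{AMS subject classifications.} 05C80, 05C82, 05C65, 15A69, 47J10
\\[.5em]
\textbf{Keywords.} Eigenvector centrality, Localization, Power mean, Random hypergraph, Non-backtracking walk, Perron--Frobenius theory.
\end{abstract}

\section{Introduction and motivation}

Eigenvector centrality rewards a node for having important neighbours. In a sparse network this feedback has a well known side effect. A node of high degree raises the scores of its neighbours, which raise its score in return, until the eigenvector says little about the rest of the network. This is called \emph{localization} \cite{MZN}. It occurs even in Erd\H os--R\'enyi graphs of fixed mean degree, where hubs arise only by chance \cite{HM}.

Arrigo, Higham and Tudisco \cite{AHT} introduced centrality measures in which every triangle $\{i,j,k\}$ passes to node $i$ the power mean $\mu_p(x_j,x_k)$ of the other two scores. They wanted to know whether second order information makes a qualitative difference. Their theoretical comparison concerns one family of graphs and the linear case $p=1$. Their link prediction experiments, on the other hand, favour small values of $p$. This leaves the question of what the nonlinearity achieves.

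We show that it can remove localization. For $p<0$ the power mean saturates:
\[
\mu_p(a,b)\le K_p\min\{a,b\},\qquad K_p=2^{-1/p}.
\]
A hub therefore cannot promote a neighbour without the help of the third node of their triangle. On a star of triangles, the eigenvalue (counting each triangle once) tends to $K_p$ as the star grows, whereas for $p\ge0$ it diverges. So the hubs, with eigenvalue $K_p$, compete with the bulk of the network, whose eigenvalue is of the order of the mean degree.

Our main result, Theorem~\ref{thm:main}, shows that this competition decides the outcome. It concerns the purely second order measure on inhomogeneous random networks with comparable triangle probabilities and large fixed mean degree. If the leading eigenvalue is at least $K_p$, even with equality, then the eigenvector is delocalized and close to that of the underlying model. No node has to be removed or reweighted. This condition defines a half-line $p\le p_c$. Just beyond it, and in particular for all $p\ge0$, the eigenvector localizes.

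Section~\ref{sec:bgr} fixes notation and reviews earlier work, and section~\ref{sec:model} describes the model. The transition is proved in section~\ref{sec:theory}. Section~\ref{sec:example} computes the threshold for homogeneous networks. Section~\ref{sec:adv} treats adversarial hubs, and section~\ref{sec:conc} lists what remains open.

\section{Background and related work}\label{sec:bgr}

\subsection{Notation}

Let $G$ be a simple graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$. The vector $\triangle$ lists the number of triangles at each node, and the matrix $B=A\circ A^2$ lists the number on each edge, so $B\one=2\triangle$. The indicator of $S\subseteq V$ is $\one_S$. Products, inequalities and functions of vectors are taken entrywise. Norms and inner products are \emph{averages}:
\[
\|x\|_t=\Big(\frac1n\sum_i|x_i|^t\Big)^{1/t},\qquad \langle x,y\rangle=\frac1n\sum_ix_iy_i .
\]

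\subsection{Second order eigenvector centrality}

For $a,b\ge0$ let $\mu_p(a,b)=((a^p+b^p)/2)^{1/p}$, extended by continuity. Thus $\mu_0(a,b)=\sqrt{ab}$, and $\mu_p(a,0)=0$ for $p\le0$. The measures of \cite{AHT} are the nonnegative eigenvectors of
\begin{equation}\label{eq:map}
\mathcal M(x)=\alpha Mx+(1-\alpha)\ten T_p(x),\qquad \ten T_p(x)_i=\sum_{j,k}\ten T_{ijk}\,\mu_p(x_j,x_k).
\end{equation}
If $i,j,k$ form a triangle, the \emph{binary} tensor has $(\ten T_B)_{ijk}=1$ and the \emph{random walk} tensor has $(\ten T_W)_{ijk}=1/B_{jk}$. All other entries vanish. Until section~\ref{sec:adv} we take $\alpha=0$, the case called the spectral clustering coefficient in \cite{AHT}, and study
\[
F_p(x)_i=\tfrac12(\ten T_B)_p(x)_i=\sum_{\text{triangles }\{i,j,k\}}\mu_p(x_j,x_k).
\]
For $p=0$ this is, after a change of variable, the $H$-eigenvector centrality of Benson \cite{Benson}.

Every continuous, order preserving, homogeneous map $F:\R^n_+\to\R^n_+$ has a largest eigenvalue $\rho(F)=\lim_m\|F^m(\one)\|^{1/m}$ \cite[Chapter 5]{LN}. We call a nonnegative eigenvector for $\rho(F)$ a \emph{leading eigenvector}, and always scale it so that $\|x\|_1=1$. The limit formula shows that $\rho$ is monotone in $F$, and that $F(y)\ge\lambda y$ with $0\ne y\ge0$ implies $\rho(F)\ge\lambda$. Our networks are disconnected, so we assume neither positivity nor uniqueness. The results hold for every leading eigenvector.

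The mean $\mu_p$ is nondecreasing in $p$, while $\mu_p/K_p=(a^p+b^p)^{1/p}$ is nonincreasing in $p<0$. If $a_0,b_0\in[c_1,c_2]\subset(0,\infty)$, then monotonicity and homogeneity give, for all $a,b\ge0$ and all $p$,
\begin{equation}\label{eq:lip}
\pm\big(\mu_p(a,b)-\mu_p(a_0,b_0)\big)\le\frac{c_2}{c_1}\max\{0,\ \pm(a-a_0),\ \pm(b-b_0)\}.
\end{equation}

\subsection{Localization and its remedies}

In sufficiently dense random graphs, classical centralities are close to those of the underlying model \cite{APSS,Das}. At fixed mean degree the largest adjacency eigenvalue is governed by the maximum degree \cite{KS}, and Hiesmayr and McKenzie \cite{HM} proved that its eigenvector localizes. Martin, Zhang and Newman \cite{MZN} described a transition caused by a planted hub and proposed non-backtracking centrality as a remedy. The non-backtracking spectrum of sparse random graphs and hypergraphs is analysed in \cite{BLM,SZ}. Pastor-Satorras and Castellano \cite{PC} found that this measure can still localize on hubs that share many neighbours.

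A second remedy is to delete or reweight the nodes of high degree. This restores concentration for matrices \cite{FO,LLV} and tensors \cite{ZZ}; see also \cite{LP} for recent norm bounds for sparse tensors. Such results do not describe the eigenvector of the unmodified network. We know of no earlier analysis of localization for \eqref{eq:map}.

Our proofs borrow the Kahn--Szemer\'edi argument \cite{FKS,FO}, the positive semidefiniteness of matrices of means \cite{BK}, and the separation of short cycles used in \cite{BLM}. The recursion in Lemma~\ref{lem:test} is of the type studied by Derrida and Retaux \cite{DR}.

\section{Random network model}\label{sec:model}

The following is a case of the sparse random graphs with clustering of \cite{BJR}; see also \cite{Newman}.

\begin{definition}\label{def:model}
Let $\kappa\ge1$ and $d>0$. Let $\Theta\in\R^{n\times n\times n}$ be symmetric, with all entries in $[1/\kappa,\kappa]$. Select each three-element set $\{i,j,k\}$ independently with probability $2d\,\Theta_{ijk}/n^2$. Let $\HH$ be the family of selected \emph{triples}, and let $G$ be the union of the corresponding triangles. The \emph{population map} is
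\[
\bar F_p(x)_i=\frac d{n^2}\sum_{j,k=1}^n\Theta_{ijk}\,\mu_p(x_j,x_k).
\]
We write $\rho_p=\rho(F_p)$ and $\bar\rho_p=\rho(\bar F_p)$.
\end{definition}

Throughout, $d$ is large but fixed, $n\to\infty$, and $\Theta$ may vary with $n$. We write \emph{whp} for ``with probability tending to one''. The positive constants $c,C$ may change from line to line. They depend only on $\kappa$ and on the fixed integers $s,t$ that appear below, and never on $d$, $n$, $p$ or $\varepsilon$.

\subsection{The population centrality}

Testing on $\one$ gives $d/\kappa\le\bar\rho_p\le\kappa d$. If $x\ge x'\ge0$, then the entries of $\bar F_p(x)-\bar F_p(x')$ are nonnegative and within a factor $\kappa^2$ of each other. In particular, a leading eigenvector $\phi_p$ of $\bar F_p$ has entries in $[\kappa^{-2},\kappa^2]$. We call it the \emph{population centrality}. The next lemma shows that it is unique and stable.

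\begin{lemma}\label{lem:stab}
Let $p\le0$, $x\ge0$, $\|x\|_1=1$ and $\lambda\ge d/(4\kappa)$. If $\|\bar F_p(x)-\lambda x\|_1\le\delta\lambda$ with $\delta\le1/2$, then
\[
\|x-\phi_p\|_1+\|\lambda^{-1}\bar F_p(x)-\phi_p\|_\infty+|\lambda-\bar\rho_p|/d\le C\delta .
\]
\end{lemma}

\begin{proof}
The vector $y=\bar F_p(x)/\lambda$ satisfies $\|y-x\|_1\le\delta$, so its entries lie in $[\kappa^{-2}/2,2\kappa^2]$. By \eqref{eq:lip}, $|\bar F_p(y)-\lambda y|=|\bar F_p(y)-\bar F_p(x)|\le C\delta d$ entrywise. Let the ratio $y/\phi_p$ attain its minimum $a$ at $i$. Then $\bar F_p(y)_i\ge\bar F_p(a\phi_p)_i=\bar\rho_py_i$, so $\bar\rho_p\le\lambda+C\delta d$. The maximal ratio gives the reverse bound.

It follows that entry $i$ of $\bar F_p(y)-\bar F_p(a\phi_p)$ is at most $C\delta d$. The same then holds for all entries, and hence $\|y-a\phi_p\|_\infty\le C\delta$. Comparing $1$-norms gives $|a-1|\le C\delta$.
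\end{proof}

\subsection{The critical exponent}

\begin{definition}
The \emph{critical exponent} of $G$ is $p_c=\sup\{p<0:\rho_p\ge K_p\}$.
\end{definition}

On $p<0$ the function $\rho_p$ is nondecreasing and $\rho_p/K_p$ is nonincreasing, so both are continuous. Also $\rho_p\le\|\triangle\|_\infty$, while $K_p\to\infty$ as $p\uparrow0$. Therefore, provided the set in the definition is nonempty,
\begin{equation}\label{eq:pc}
p_c<0,\qquad \rho_{p_c}=K_{p_c},\qquad \rho_p\ge K_p\iff p\le p_c\quad(p<0).
\end{equation}

\section{Delocalization, localization and the threshold}\label{sec:theory}

\begin{theorem}\label{thm:main}
Let $\kappa\ge1$ and let $t\ge4$ be an integer. There are $C$ and $d_0$, depending only on $\kappa$ and $t$, with the following property. Fix $d\ge d_0$ and $\varepsilon>0$, and let $G$ be as in Definition~\ref{def:model}. Then whp the following hold simultaneously for all $p\in\R$ and all leading eigenvectors $x$ of $F_p$.
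\begin{enumerate}
\item[(i)] If $p\le p_c$, then $\|x-\phi_p\|_t\le C/\sqrt d$ and $|\rho_p-\bar\rho_p|\le C\sqrt d$.
\item[(ii)] If $p\ge p_c+d^{-t}$, then $\|x\|_1\le\varepsilon\|x\|_2$. Moreover, a set of at most $\varepsilon n$ nodes carries a fraction at least $1-\varepsilon$ of $\sum_ix_i^2$.
\item[(iii)] We have $|1/p_c+\log_2d|\le C$, and $K_p-\varepsilon\le\rho_p<K_p$ for $p_c<p\le-\varepsilon$.
\end{enumerate}
\end{theorem}

In case (i) the inverse participation ratio $\sum x_i^4/(\sum x_i^2)^2$ is $(1+O(d^{-1/2}))/n$, close to its least possible value, and the cosine of the angle between $x$ and $\phi_p$ is $1-O(1/d)$. In case (ii) that cosine is at most $\kappa^2\varepsilon$.

Away from the hubs, $F_p$ concentrates around $\bar F_p$ (subsection~\ref{ssec:conc}). The main work is to show that the hubs carry almost no mass. At $p_c$ the largest stars have eigenvalue $\rho_p-o(1)$, so there is no spectral margin to use. Subsections~\ref{ssec:nb} and~\ref{ssec:test} give an argument that needs none.

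\subsection{Typical structure of the network}

Call $U=\{i:\triangle_i>3\kappa d\}$ the set of \emph{hubs}, and let $U^+$ consist of the hubs and their neighbours. Define $\tF_p$ and $\tB$ in the same way as $F_p$ and $B$, but using only the triangles that avoid $U$.

A \emph{cycle} of $\HH$ is a cycle in its node--triple incidence graph, and its length is its number of triples. Put $\ell=\lfloor\log n/(100\log d)\rfloor$ and call a cycle \emph{short} if its length is at most $3\ell$. A node is \emph{marked} if it belongs to a triple of a short cycle. For nonempty $S,S'\subseteq V$ put $h(S)=|S|\log(\ee n/|S|)$ and
\[
\nu(S,S')=\#\{(j,k,e):\ j\in S,\ k\in S',\ j\ne k,\ \{j,k\}\subset e\in\HH\}.
\]

\begin{lemma}\label{lem:typ}
Fix $t\ge2$ and a sufficiently large $d$. There is a deterministic sequence $m_n\to\infty$ such that the following hold whp.
\begin{enumerate}
\item[(a)] $\|\triangle\|_\infty\le\log n$, $\|\triangle\|_{2t}\le Cd$, $\|\triangle\one_{U^+}\|_t\le\ee^{-cd}$ and $|\HH|\ge0.3\,dn/\kappa$.
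\item[(b)] No connected family of at most $9\ell$ triples contains two cycles. At most $\sqrt n$ nodes lie within distance $\ell$ of a marked node.
\item[(c)] For all nonempty $S,S'$ and all $\gamma>1$,
\[
\nu(S,S')\log\gamma\le2\kappa\gamma d|S||S'|/n+18\big(h(S)+h(S')\big).
\]
In particular, $\nu(S,S)\le C|S|$ whenever $|S|\le2n/d^2$.
\item[(d)] $\rho_p\ge d/(4\kappa)$ for all $p$, and $\rho_p\ge K_p\big(1+(m_n/K_p)^p\big)^{1/p}$ for all $p<0$.
\item[(e)] $\|\tF_p(\phi_p)-\bar F_p(\phi_p)\|_t\le C\sqrt d$ for all $p<0$.
\end{enumerate}
\end{lemma}

We first record some consequences of (b). The sides of a triangle of $G$ that is not in $\HH$ lie in three different triples. These form a cycle of length three, which determines the triangle. Call a triangle \emph{marked} if it is not in $\HH$ or lies on a short cycle. By (b), triples of different short cycles are disjoint. Hence the triangles outside $\HH$ are pairwise disjoint, and every node lies in at most three marked triangles. An unmarked triangle shares no edge with another triangle.

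\begin{proof}
(b) If the first claim fails, the incidence graph has a connected subgraph of minimum degree two, with one more edge than vertices and with $m\le9\ell$ triples. There are $O(\ell^3)$ shapes. Each has at most $n^{2m-1}(2\kappa d/n^2)^m\le d^{18\ell}/n$ copies in expectation, so the total is $o(1)$. The same count for a short cycle with a path attached bounds the expected number of nodes in the second claim by $O(\ell^3d^{8\ell})=o(\sqrt n)$.

(a) Suppose that $\xi_i$ depends only on the triples containing $i$, and is bounded by a polynomial in their number. Then $\xi_i$ and $\xi_j$ are independent given that no triple contains both $i$ and $j$, an event of probability $1-o(1)$. By Chebyshev's inequality,
\begin{equation}\label{eq:lln}
\frac1n\sum_i(\xi_i-\E\xi_i)\to0\quad\text{in probability.}
\end{equation}
The degree of $i$ in $\HH$ has mean at most $\kappa d$ and differs from $\triangle_i$ by at most one. Chernoff bounds and \eqref{eq:lln} give the first, second and fourth claims, and also $\|\triangle\one_U\|_1\le\ee^{-cd}$. Thus $|U^+|\le3\ee^{-cd}n$, and H\"older's inequality gives the third claim.

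(c) The variable $\nu(S,S')/6$ is a sum of independent terms in $[0,1]$, so $\E\gamma^{\nu/6}\le\exp(2\kappa\gamma d|S||S'|/(6n))$. For given $S,S'$, take the $\gamma$ for which the claimed bound on $\nu$ is smallest. It fails with probability at most $\ee^{-3h(S)-3h(S')}$, and these probabilities sum to $o(1)$. For the last claim take $\gamma=(\ee n/|S|)^{1/2}$.

(d) Repeatedly delete a node that lies in fewer than $d/(4\kappa)$ remaining triples. By (a), a nonempty set $S$ survives, and $F_p(\one_S)\ge\frac d{4\kappa}\one_S$.

Next split $V$ into halves. For each node of the first half, count the triples that join it to two nodes of the second. These counts are independent, and each exceeds any fixed number with probability bounded away from zero. So, for some $m_n\to\infty$, whp there is a node in $m_n$ unmarked triangles. Let $y$ equal $m_n/K_p$ at this node, $1$ at the other nodes of these triangles, and $0$ elsewhere. Then $F_p(y)\ge\mu_p(m_n/K_p,1)\,y$, which is the claim.

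(e) For one fixed $p$, Rosenthal's inequality and \eqref{eq:lln} give $\|F_p(\phi_p)-\bar F_p(\phi_p)\|_t\le C\sqrt d$ whp. By (a) we may replace $F_p$ with $\tF_p$. The functions $\mu_p$ are uniformly Lipschitz on $[\kappa^{-2},\kappa^2]^2$. So there is a finite set of exponents $p'<0$, independent of $n$, such that every $\mu_p$ with $p<0$ is within $1/d$ of some $\mu_{p'}$ on that square. Lemma~\ref{lem:stab} with $x=\phi_{p'}$ gives $\|\phi_p-\phi_{p'}\|_\infty\le C/d$. Passing from $p'$ to $p$ therefore changes each entry of the vector in (e) by at most $C$.
\end{proof}

By (d) we have $\rho_{-1}\ge2=K_{-1}$. So $p_c\in[-1,0)$ and \eqref{eq:pc} applies.

\subsection{Concentration away from the hubs}\label{ssec:conc}

\begin{lemma}\label{lem:conc}
For sufficiently large $d$, whp, for all $p\le0$, $x\ge0$, $y\in\R^n$ and $t\ge2$,
\begin{align}
\|\tF_p(x)-\bar F_p(x)\|_1&\le C\sqrt d\,\|x\|_1,\label{eq:conc}\\
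\|\tB y\|_t&\le Cd\|y\|_1+Cd^{1-1/t}\|y\|_t.\label{eq:Bt}
\end{align}
\end{lemma}

\begin{proof}
For $\sigma\in\{\pm1\}^n$, let $\tB^\sigma_{jk}$ be the sum of $\sigma_i$ over the triangles $\{i,j,k\}$ that avoid $U$, and let $\bar B^\sigma_{jk}=2dn^{-2}\sum_i\sigma_i\Theta_{ijk}$. We claim that whp
\begin{equation}\label{eq:KS}
\|\tB^\sigma-\bar B^\sigma\|_{2\to2}\le C\sqrt d\qquad\text{for all }\sigma .
\end{equation}
Assume this for the moment. The matrix $P=(\mu_p(x_j,x_k))_{jk}$ has trace $n\|x\|_1$ and is positive semidefinite. This is clear for $p=0$. For $p=-q<0$ it follows from
\[
\mu_p(a,b)=\frac{K_p}{\Gamma(1/q)}\int_0^\infty \ee^{-ra^p}\ee^{-rb^p}r^{1/q-1}\,dr .
\]
Hence $\langle\sigma,\tF_p(x)-\bar F_p(x)\rangle=\frac1{2n}\operatorname{tr}\big((\tB^\sigma-\bar B^\sigma)P\big)\le C\sqrt d\|x\|_1$, which is \eqref{eq:conc}. For $\sigma=\one$ both matrices have row sums at most $6\kappa d$. Riesz--Thorin interpolation bounds the $t$-norm of their difference by $Cd^{1-1/t}$. Since $\bar B^{\one}$ has entries at most $2\kappa d/n$, this gives \eqref{eq:Bt}.

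We prove \eqref{eq:KS} by the method of \cite{FKS,FO}. The triangles outside $\HH$ contribute a matrix of norm at most $2$, so we ignore them. It suffices to bound the quadratic form on a $1/4$-net of $\{\|y\|_2=1\}$ with at most $9^n$ points. Call $(j,k)$ \emph{light} if $|y_jy_k|\le\sqrt d$, and \emph{heavy} otherwise.

First replace $U$ by a deterministic set $U_0$. The light part of $\langle y,\tB^\sigma y\rangle$ is then a sum of independent terms of size at most $6\sqrt d/n$, with total variance at most $Cd/n$. By Bernstein's inequality it is within $C\sqrt d$ of its mean, except with probability $40^{-n}$. This allows a union bound over $y$, $\sigma$ and $U_0$. The heavy part of the mean is at most $Cdn^{-2}\sum_{j,k}y_j^2y_k^2/\sqrt d=C\sqrt d$ in absolute value. The mean matrix differs from $\bar B^\sigma$ by at most $Cd\sqrt{(|U_0|+1)/n}$ in Frobenius norm, which is at most $1$ when $U_0=U$.

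It remains to bound the heavy part itself. For integers $a$ let $S_a=\{j\notin U:2^{a-1}<|y_j|\le2^a\}$ and $\alpha_a=4^a|S_a|/n$, so that $\sum\alpha_a\le4$. We omit empty sets. With $L=\log_2\sqrt d$, the heavy part is at most
\[
\frac2n\sum_{a\ge b,\ a+b>L}2^{a+b}\,\nu(S_a,S_b).
\]
If $a-b>L$, then $2^{a+b}\le4^a/\sqrt d$. Since $\sum_b\nu(S_a,S_b)\le6\kappa d|S_a|$, these terms total at most $C\sqrt d$.

The other terms have $a\ge b\ge1$ and $m=L-(a-b)\ge0$. Apply Lemma~\ref{lem:typ}(c) with $\gamma=2^g$, where $g=a+b-L+1\ge1$. We have $a/g\le L+1$ and $b/g\le m+1$. Also $h(S_a)/n\le Ca4^{-a}\beta_a$, where $\beta_a=\alpha_a+2^{-a}$. So the term indexed by $(a,b)$ is at most
\[
C\big(\sqrt d\,\alpha_a\alpha_b+(L+1)2^{b-a}\beta_a+\sqrt d\,(m+1)2^{-m}\beta_b\big).
\]
As $\sum_{a\ge1}\beta_a\le5$, these terms also total at most $C\sqrt d$.
\end{proof}

\subsection{A non-backtracking inequality}\label{ssec:nb}

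The next lemma holds in every graph. Let $F_p(x)=\lambda x$ with $x\ge0$ and $\lambda>0$. For a family $\FF$ of triangles containing $i$, put
\[
\zeta_i(\FF)=\frac1{\lambda^2x_i}\Big(\sum_{\{i,j,k\}\in\FF}\mu_p(x_j,x_k)\Big)^2\le x_i ,
\]
with $\zeta_i(\FF)=0$ if $x_i=0$. Equality holds if $\FF$ contains all triangles at $i$. A \emph{flag} is a pair $(i,e)$, where $e$ is a triangle containing $i$. We write $\zeta(i,e)$ for $\zeta_i(\FF)$ when $\FF$ consists of all triangles at $i$ other than $e$.

\begin{lemma}\label{lem:nb}
Let $p<0$, $\lambda\ge4$ and $\eta=(1-\lambda/K_p)_+$. Then
\[
\zeta_i(\FF)\le\frac{24(\lambda+|\FF|)}{\lambda^2}\sum_{f\in\FF}\ \sum_{j\in f\setminus\{i\}}\big(\zeta(j,f)+\eta x_j\big).
\]
\end{lemma}

The term $\zeta(j,f)$ omits the triangle through which $j$ was reached. So when $\lambda\ge K_p$ the right-hand side contains no backtracking term.

\begin{proof}
Put $K=\max\{K_p,\lambda\}$, so that $\lambda=(1-\eta)K$. We have $K=K_{p'}$ for some $p'\ge\max\{p,-1/2\}$. Hence $\mu_p(a,b)\le\mu_{p'}(a,b)\le K(a^{-1/2}+b^{-1/2})^{-2}$ for $a,b>0$, and
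\begin{equation}\label{eq:deficit}
Kb-\mu_p(a,b)\ge Kb\Big(1-\big(1+\sqrt{b/a}\big)^{-2}\Big)\ge\tfrac12Kb\min\{1,\sqrt{b/a}\}.
\end{equation}
We may assume $x_i>0$ and discard the triangles that contribute zero. Let $f=\{i,j,k\}\in\FF$ with $x_j\ge x_k>0$, and put $\theta=\min\{1,\sqrt{x_j/x_i}\}$. The eigenvalue equation at $j$ reads $\lambda\sqrt{x_j\zeta(j,f)}=\lambda x_j-\mu_p(x_i,x_k)$. Adding the equation at $k$ and regrouping,
\[
\lambda\sqrt{x_j\zeta(j,f)}+\lambda\sqrt{x_k\zeta(k,f)}
=\big(Kx_j-\mu_p(x_i,x_j)\big)+\big(Kx_k-\mu_p(x_i,x_k)\big)-\eta K(x_j+x_k).
\]
By \eqref{eq:deficit} this is at least $Kx_j(\theta/2-2\eta)$. Since $\lambda\le K$, we obtain
\[
\theta\sqrt{x_j}\le2\sqrt{\zeta(j,f)}+2\sqrt{\zeta(k,f)}+4\eta\sqrt{x_j}.
\]
Write $a_f=\mu_p(x_j,x_k)\le x_j$. Squaring gives
\[
\frac{a_f^2}{\max\{a_f,x_i\}}\le\theta^2x_j\le24\big(\zeta(j,f)+\zeta(k,f)+\eta x_j\big).
\]
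Finally, $\sum_{f\in\FF}\max\{a_f,x_i\}\le(\lambda+|\FF|)x_i$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{A test function for the hubs}\label{ssec:test}

We will pair Lemma~\ref{lem:nb} with a function on flags that depends only on $G$. Fix an integer $s\ge2$ and a constant $C_0=C_0(\kappa,s)$, and put
\[
w(b)=\frac{C_0}d\Big(1+\frac bd\Big)^{2s},\qquad \chi(b)=b\,\one\{b>3\kappa d\}.
\]
Give the flag $(i,f)$ the weight $w(i,f)=w(3)$ if $f$ is marked, and $w(i,f)=w(\triangle_i)$ otherwise. For a function $g$ on flags define
\[
(\LL g)(j,f)=\sum_{i\in f\setminus\{j\}}w(i,f)\sum_{e\ni i,\ e\ne f}g(i,e),
\qquad
g_0(j,f)=\sum_{i\in f\setminus\{j\}}w(i,f)\,\chi(\triangle_i).
\]
The series $\sum_m\LL^mg_0$ need not converge. We obtain a substitute by subtracting a small constant at each step.

\begin{lemma}\label{lem:test}
Let $d$ be sufficiently large and let $\omega_n\to\infty$. Whp there is a function $g\ge0$ on flags such that
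\[
g_0+\LL g\le g+\ee^{-cd},
\]
and such that the vector $\hat g_j=\sum_{f\ni j}g(j,f)$ satisfies $\|\hat g\|_2\le\omega_n$.
\end{lemma}

\begin{proof}
\emph{Step 1: a recursion on a tree.} Let $N,N_1,N_2$ be independent Poisson variables of mean $2\kappa d$. Define
\begin{gather*}
X_0=\sum_{a=1}^2w(N_a+4)\chi(N_a+4),\qquad
Y_m=\sum_{a=1}^2w(N_a+4)\sum_{b=1}^{N_a}X_m^{a,b},\\
\epsilon_m=\E Y_m,\qquad X_{m+1}=(Y_m-\epsilon_m)_+ ,
\end{gather*}
where the $X_m^{a,b}$ are independent copies of $X_m$. Let $r=2000$. Poisson tail bounds give $\|X_0\|_{L^r}\le\ee^{-cd}$. Each of the two summands of $Y_m$ has the form
\[
w(N+4)\sum_{b\le N}(X_m^b-\E X_m)+Nw(N+4)\,\E X_m .
\]
By the Marcinkiewicz--Zygmund inequality, applied conditionally on $N$, the first term has $L^r$ norm at most $C\|\sqrt N\,w(N+4)\|_{L^r}\|X_m\|_{L^r}\le Cd^{-1/2}\|X_m\|_{L^r}$. The factor $Nw(N+4)$ is a polynomial in $N/d$ with bounded coefficients, so it is within $Cd^{-1/2}$ of its mean in $L^r$. Thus $\|X_{m+1}\|_{L^r}\le Cd^{-1/2}\|X_m\|_{L^r}$. Also $\epsilon_m\le C\,\E X_m$. For large $d$ we conclude that
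\begin{equation}\label{eq:tree}
\|X_m\|_{L^r}\le\ee^{-cd}d^{-m/3},\qquad \sum_m\epsilon_m\le C\ee^{-cd}.
\end{equation}
On $G$, define $g_{m+1}=(\LL g_m-\epsilon_m)_+$ and $g=\sum_{m<\ell}g_m$. Then
\[
g_0+\LL g\le g+g_\ell+\sum_m\epsilon_m .
\]
It remains to show that $\max g_\ell=o(1)$ and to bound $\hat g$.

\emph{Step 2: unmarked walks.} An \emph{unmarked walk} of length $m$ is a sequence $i_0,f_1,i_1,\dots,f_m,i_m$ in which each $f_a$ is an unmarked triangle, $i_{a-1}$ and $i_a$ are different nodes of $f_a$, and $f_a\ne f_{a+1}$. Its weight is $\prod_{a=1}^mw(\triangle_{i_a})$. Define $g'_m$ on unmarked flags by $g'_0=g_0$ and the same recursion as $g_m$, but omitting marked $e$ from the inner sum in $\LL$.

Explore $\HH$ breadth first from a node $j$. When a node is processed, test in turn each three-element set containing it whose other two nodes are still undiscovered. No set is tested twice. So the search tree can be embedded in a branching process in which each node $i$ has an independent Poisson$(2\kappa d)$ number $N_i$ of child triples.

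Consider a triple that contains a tree node of depth at most $\ell+1$ but is not in the tree. It closes a cycle of length at most $2\ell+4$, so it is marked. Hence unmarked walks of length at most $\ell+1$ from $j$ descend the tree, and their nodes satisfy $\triangle_i\le N_i+4$. The recursion is monotone. Therefore, for $m\le\ell$, the sum $\sum_fg'_m(j,f)$ is dominated, on the event of Lemma~\ref{lem:typ}(b), by a sum of $N$ independent copies of $X_m$. By \eqref{eq:tree}, that sum has $L^r$ norm at most $d^{-m/3}$.

Similarly, the expected sum of the $r$th powers of the weights of the unmarked walks of length $m\le\ell$ from $j$ is at most $(Cd^{1-r})^m\le d^{-mr/3}$ on that event. Put $Q=n^{2/r}$. Markov's inequality and a union bound over $j$ and $m\le\ell$ show that whp
\begin{equation}\label{eq:Q}
g'_m\le Qd^{-m/3},\qquad\text{and unmarked walks of length $m$ have weight at most }Qd^{-m/3}.
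\end{equation}

\emph{Step 3: short cycles.} From any node, at most one unmarked walk of length between $0$ and $\ell$ ends at a marked node. Indeed, two such walks would give an unmarked walk of length between $1$ and $2\ell$ joining marked nodes. It is a path, since its triples lie on no short cycle. Together with the short cycles at its ends, it contradicts Lemma~\ref{lem:typ}(b).

Let $M_m$ be the maximum of $g_m$ over flags with a marked triangle, or $0$ if there are none. The positive part is monotone and $1$-Lipschitz. So unrolling the recursion gives, for unmarked $f$ and $m\le\ell$,
\begin{equation}\label{eq:unroll}
0\le g_m(j,f)-g'_m(j,f)\le\sum_{a=1}^m\ \sum_{\pi}3\,\mathrm{weight}(\pi)\,M_{m-a}.
\end{equation}
Here $\pi$ runs over the unmarked walks of length $a$ that start with $j,f$ and end at a marked node. There is at most one term in total. There is none if $j$ is marked, or if $j$ is at distance more than $\ell$ from all marked nodes.

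All nodes of a marked triangle are marked, so \eqref{eq:Q} gives
\[
M_0\le Q^2,\qquad M_{m+1}\le2w(3)\big(2M_m+Qd^{-m/3}\log n\big).
\]
Since $w(3)\le C/d$, induction yields $M_m\le Q^2d^{-m/3}$. By \eqref{eq:Q} and \eqref{eq:unroll}, $g_m\le4Q^3d^{-m/3}$ on all flags. As $Q^3=n^{0.003}$ and $d^{-\ell/3}\le dn^{-1/300}$, we get $\max g_\ell=o(1)$.

Finally, $\hat g\le8Q^4$ everywhere. So the at most $\sqrt n$ nodes within distance $\ell$ of a marked node contribute $o(1)$ to $\|\hat g\|_2^2$. At the other nodes $g_m=g'_m$, and by Step 2 their contribution has bounded expectation. Markov's inequality finishes the proof.
\end{proof}

\subsection{Regularity of the eigenvector}

Fix $\varepsilon>0$ and a deterministic positive sequence $\eta_n\to0$. Call a leading eigenvector $x$ of $F_p$, with $p<0$, \emph{admissible} if
\[
\text{either}\quad\rho_p\ge K_p,\qquad\text{or}\quad\rho_p\ge(1-\eta_n)K_p\ \text{ and }\ \|x\|_2\le1/\varepsilon .
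\]
The first alternative makes no assumption on $x$. The second will be used to prove localization by contradiction.

\begin{proposition}\label{prop:reg}
Fix an integer $t\ge4$ and let $d\ge d_0(\kappa,t)$. Whp, for every $p<0$ and every admissible $x$, the vector $u=\min\{x,d\}$ satisfies
\[
\|x-u\|_1\le Cd^{-3t},\quad \|\tF_p(u)-\rho_pu\|_t\le C/d,\quad \|u-\phi_p\|_t\le C/\sqrt d,
\]
and $|\rho_p-\bar\rho_p|\le C\sqrt d$. If $\rho_p\ge K_p$, then also $\|x-u\|_t\le C/d$.
\end{proposition}

\begin{proof}
Put $\lambda=\rho_p\ge d/(4\kappa)$, $\eta=(1-\lambda/K_p)_+$ and $s=3t+1$. If $\eta=0$, let $\Phi(a)=a^s$. Otherwise let $\Phi(a)=a^s$ on $[0,d]$, continued along its tangent line for $a>d$. In both cases $\Phi$ is convex, $\Phi(0)=0$, and $\Phi(a)/a^s$ is nonincreasing. By Jensen's inequality, for $\beta,a_1,\dots,a_b\ge0$,
\begin{equation}\label{eq:Phi}
\Phi\big(\beta(a_1+\dots+a_b)\big)\le\beta\max\{1,\beta b\}^{s-1}\big(\Phi(a_1)+\dots+\Phi(a_b)\big).
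\end{equation}
Put $y=\Phi(x)$, so that $\|y\|_1\ge1$, and put $z(i,e)=\Phi(\zeta(i,e))\le y_i$.

\emph{Step 1: the hubs carry little mass.} Split a family $\FF$ into its marked part $\FF_1$, of size at most three, and its unmarked part $\FF_2$. Then $\zeta_i(\FF)\le4\max_a\zeta_i(\FF_a)$. Lemma~\ref{lem:nb} and \eqref{eq:Phi} give, for a suitable $C_0$,
\[
\Phi(\zeta_i(\FF))\le\sum_{f\in\FF}w(i,f)\sum_{j\in f\setminus\{i\}}\big(z(j,f)+\eta y_j\big).
\]
Take $g$ from Lemma~\ref{lem:test}, with $\omega_n=\eta_n^{-1/2}$. Multiply this inequality by $\chi(\triangle_i)$ when $\FF$ contains all triangles at $i$, and by $g(i,e)$ when it omits only $e$. Summing,
\[
\sum_i\chi(\triangle_i)y_i+\sum_{(i,e)}g(i,e)z(i,e)\le\sum_{(j,f)}(g_0+\LL g)(j,f)\big(z(j,f)+\eta y_j\big).
\]
Now use $g_0+\LL g\le g+\ee^{-cd}$ and cancel the sum of $gz$. This leaves
\[
\|\triangle\one_Uy\|_1\le2\ee^{-cd}\|\triangle y\|_1+\eta\,\omega_n\|y\|_2 .
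\]
The last term vanishes if $\eta=0$. Otherwise $y\le sd^{s-1}x$, and it is $o(1)$. Since $\|\triangle y\|_1\le3\kappa d\|y\|_1+\|\triangle\one_Uy\|_1$, we obtain, with a smaller $c$,
\begin{equation}\label{eq:hubmass}
\|\triangle\one_Uy\|_1\le\ee^{-cd}\|y\|_1,\qquad \|\triangle y\|_1\le Cd\|y\|_1 .
\end{equation}

\emph{Step 2: $\|y\|_1\le C$.} For $i\notin U$, the bound $\mu_p\le\mu_0$ and \eqref{eq:Phi} give $y_i\le(C/d)\sum\Phi(\sqrt{x_jx_k})$, where the sum is over triangles $\{i,j,k\}$. For $0<\delta<1$ we have $\sqrt{ab}\le\max\{\delta a,b/\delta\}$, so $\Phi(\sqrt{ab})\le\delta\Phi(a)+\delta^{-s}\Phi(b)$. Let $b$ be the score of a hub if $\{j,k\}$ contains one, and the smaller score otherwise. Then
\[
y_i\le\frac Cd\Big(\delta\,By+\delta^{-s}B(\one_Uy)+\delta^{-s}\tF_0(y)\Big)_i\qquad(i\notin U).
\]
Sum this over $S=\{i\notin U:x_i>R\}$, which has at most $n/R$ nodes. By \eqref{eq:hubmass}, \eqref{eq:conc} and the entrywise bound $\bar F_0(y)\le\kappa d\|y\|_1$,
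\[
\|\one_Sy\|_1\le C\big(\delta+\delta^{-s}(R^{-1}+d^{-1/2})\big)\|y\|_1 .
\]
Choose $\delta$, then $R$, then $d_0$, so that the right-hand side is at most $\|y\|_1/3$. The hubs contribute at most $\|y\|_1/3$ to $\|y\|_1$, and the remaining nodes at most $R^s$. Hence $\|y\|_1\le3R^s$.

\emph{Step 3: truncation.} Since $x\le1+y$, we have $\lambda=\|F_p(x)\|_1\le\|\triangle x\|_1\le Cd$. Suppose that $x'\ge0$ differs from $x$ on at most $\beta n$ nodes, where $\beta\ge|U^+|/n$. Then $\tF_p(x')-\lambda x'$ vanishes outside $U^+$, these nodes and their neighbours. That set has at most $Cd\beta n$ nodes, so
\begin{equation}\label{eq:resid}
\|\tF_p(x')-\lambda x'\|_q\le Cd\,\|x'\|_\infty(d\beta)^{1/q}\qquad(q\ge1).
\end{equation}
Where $x_i>d$ we have $y_i\ge d^{s-1}x_i\ge d^s$. By Step 2, $\|x-u\|_1\le Cd^{1-s}$, and $u$ differs from $x$ on at most $Cd^{-s}n$ nodes. So \eqref{eq:resid} gives $\|\tF_p(u)-\lambda u\|_t\le C/d$. If $\eta=0$, then also $\|x-u\|_t^t\le d^{t-s}\|y\|_1$, which gives the last claim.

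\emph{Step 4: comparison with $\phi_p$.} By \eqref{eq:conc}, $\|\bar F_p(u)-\lambda u\|_1\le C\sqrt d$. Put $v=u-\phi_p$. Lemma~\ref{lem:stab}, applied to $u/\|u\|_1$, gives $\|v\|_1\le C/\sqrt d$ and $|\lambda-\bar\rho_p|\le C\sqrt d$. Now write
\[
\lambda v=\big(\lambda u-\tF_p(u)\big)+\big(\tF_p(u)-\tF_p(\phi_p)\big)+\big(\tF_p(\phi_p)-\bar F_p(\phi_p)\big)+(\bar\rho_p-\lambda)\phi_p .
\]
By \eqref{eq:lip}, the second term is at most $C\tB|v|$ in absolute value. Hence \eqref{eq:Bt} and Lemma~\ref{lem:typ}(e) give $\lambda\|v\|_t\le C\sqrt d+Cd^{1-1/t}\|v\|_t$. For large $d$ this implies $\|v\|_t\le C/\sqrt d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Part (i) follows from \eqref{eq:pc} and Proposition~\ref{prop:reg}. At $p_c$ it gives $cd\le K_{p_c}\le Cd$, which is the first claim of (iii). By Lemma~\ref{lem:typ}(d), $\rho_p\ge(1-o(1))K_p$ uniformly on compact subsets of $(-\infty,0)$, at a deterministic rate. Together with \eqref{eq:pc}, this gives the second claim of (iii).

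For (ii), suppose that $p>p_c$ and $\|x\|_2\le1/\varepsilon$. We show that $p<p_c+d^{-t}$.

For every exponent we have $F_p(x)\le Bx$, so $\rho_p\le2\langle\triangle,x\rangle\le C_1d/\varepsilon$ for a constant $C_1$. Choose $p_1\in(-1,0)$ with $K_{p_1}\ge2C_1d/\varepsilon$. For large $n$ we have $\rho_{p_1}>C_1d/\varepsilon$, so $p\in[-1,p_1]$. Thus $x$ is admissible for a sequence $\eta_n$ that does not depend on $p$. A leading eigenvector $x'$ of $F_{p_c}$ is admissible too. Apply Proposition~\ref{prop:reg} to both, with $4t+8$ in place of $t$.

Let $\hat x$ and $\hat x'$ be obtained by clipping the entries of $x$ and $x'$ to the interval $I=[\kappa^{-2}/2,2\kappa^2]$. By Markov's inequality, this changes at most $Cd^{-2t-4}n$ entries of each. On $I^2$ we have $|\mu_p-\mu_{p_c}|\le C(p-p_c)$, since the mean is smooth in $p\in[-1,0]$. Hence \eqref{eq:resid} gives
\[
\|\tF_p(\hat x)-\rho_p\hat x\|_2+\|\tF_p(\hat x')-\rho_{p_c}\hat x'\|_2\le\tau:=C\big(d^{-t}+d(p-p_c)\big).
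\]

Let $\delta$ be a small constant. Let $S$ consist of the $\lceil\delta n\rceil$ nodes with the largest ratios $\hat x_i/\hat x'_i$, and let $\theta\in[c,C]$ be the smallest ratio on $S$. The vector $v=(\hat x-\theta\hat x')_+$ is supported on $S$. By \eqref{eq:lip}, $\tF_p(\hat x)-\tF_p(\theta\hat x')\le C\tB v$. Therefore, on $S$,
\begin{equation}\label{eq:compare}
\rho_pv+\theta(\rho_p-\rho_{p_c})\hat x'=\rho_p\hat x-\theta\rho_{p_c}\hat x'\le C\tB v+\xi,\qquad\|\xi\|_2\le C\tau .
\end{equation}
By \eqref{eq:Bt}, $\|C\tB v\|_2\le C(d\sqrt\delta+\sqrt d)\|v\|_2\le\frac12\rho_p\|v\|_2$ if $\delta$ is small and $d$ is large. Both terms on the left of \eqref{eq:compare} are nonnegative. Keeping only the first gives $\rho_p\|v\|_2\le C\tau$. Keeping only the second then gives $\rho_p-\rho_{p_c}\le C\tau$.

On the other hand, $\rho_p-\rho_{p_c}=K_p-K_{p_c}-o(1)$. The derivative of $K_p$ is $K_p(\log2)/p^2$, which increases with $p$. So $K_p-K_{p_c}\ge cd(\log d)^2(p-p_c)$. Combining the two bounds,
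\[
cd(\log d)^2(p-p_c)\le Cd(p-p_c)+Cd^{-t}+o(1).
\]
For large $d$ and $n$ this forces $p-p_c<d^{-t}$.

Thus $\|x\|_1\le\varepsilon\|x\|_2$ for all $p\ge p_c+d^{-t}$. The set $\{i:x_i>\|x\|_2\}$ then has at most $\varepsilon n$ nodes. The other nodes contribute at most $\|x\|_1\|x\|_2\le\varepsilon\|x\|_2^2$ to $\|x\|_2^2$. \qed

\section{Example network with an explicit threshold}\label{sec:example}

Suppose that every entry of $\Theta$ equals one. Then $\phi_p=\one$ and $\bar\rho_p=d$, and the threshold can be located much more precisely.

\begin{theorem}\label{thm:hom}
Let $\Theta\equiv1$ and let $d$ be a sufficiently large constant. Whp,
\[
\rho_p=d+\frac{3+p}4+O(d^{-1/2})\quad\text{for all }p\in[-1,p_c],
\qquad 2^{-1/p_c}=d+\frac34+O\Big(\frac1{\log d}\Big),
\]
with absolute implied constants.
\end{theorem}

\begin{proof}
Take $u$ from Proposition~\ref{prop:reg} with $t=4$. Put $v=u-\one$, $\lambda=\rho_p$ and $D=\tB\one/2$. Then $\|v\|_4\le Cd^{-1/2}$ and $|\langle v,\one\rangle|\le Cd^{-12}$. By \eqref{eq:lln} and Lemma~\ref{lem:typ}(a,b),
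\[
\langle D,\one\rangle=d+O(1/d),\qquad\|D-d\one\|_2^2=d+O(1).
\]
Here $\bar B^{\one}v=2d\langle v,\one\rangle\one$, so \eqref{eq:KS} gives $\|\tB v\|_2\le C$. Uniformly for $p\in[-1,0]$ and $a,b\ge-1$,
\[
\mu_p(1+a,1+b)=1+\frac{a+b}2-\frac{1-p}8(a-b)^2+O(|a|^3+|b|^3),
\]
and the remainder after the linear term is $O(a^2+b^2)$.

The first order expansion gives $\tF_p(u)=D+\frac12\tB v+O(\tB v^2)$, where $\|\tB v^2\|_2\le Cd\|v\|_4^2\le C$. Hence $\|\lambda u-D\|_2\le C$. Averaging shows that $\lambda=d+O(1)$, so $\|v-(D-d\one)/d\|_2\le C/d$. Consequently
\[
\langle D,v\rangle=1+O(d^{-1/2}),\qquad\langle D,v^2\rangle=1+O(d^{-1/2}),\qquad\langle v,\tB v\rangle=O(d^{-1/2}).
\]
We have $\lambda=\langle\tF_p(u),\one\rangle+O(1/d)$ and $d\|v\|_3^3=O(d^{-1/2})$. The second order expansion now gives
\[
\lambda=\langle D,\one\rangle+\langle D,v\rangle-\frac{1-p}8\big(2\langle D,v^2\rangle-\langle v,\tB v\rangle\big)+O(d^{-1/2})=d+1-\frac{1-p}4+O(d^{-1/2}).
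\]
For the second formula, put $p=p_c=O(1/\log d)$ and use \eqref{eq:pc}.
\end{proof}

\section{Application to adversarial hubs}\label{sec:adv}

Saturation also protects against hubs that are added deliberately. We state this for the map \eqref{eq:map} with the random walk tensor. It covers the choice $M=$ random walk matrix, $\ten T=\ten T_W$ used for link prediction in \cite{AHT}.

\begin{theorem}\label{thm:adv}
There are $C$ and $d_0$, depending only on $\kappa$, such that for fixed $d\ge d_0$ the network $G$ of Definition~\ref{def:model} has the following property whp. Let $G'$ be any graph obtained from $G$ by adding and deleting edges, subject to two conditions:
\begin{itemize}
\item every set $S\subseteq V$ contains at most $a|S|$ edited pairs;
\item the endpoints of the edited pairs and their neighbours in $G$ number at most $n/d^2$.
\end{itemize}
Let $p<0$ and $0\le\alpha\le1/2$, let $M\ge0$ have column sums at most one, and let $\ten T_W$ be the random walk tensor of $G'$. Then every leading eigenvector $x$ of $\mathcal M=\alpha M+(1-\alpha)(\ten T_W)_p$ satisfies
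\[
\|x-\phi_p\|_1\le C\Big(\frac1{\sqrt d}+\frac{(1+a)K_p}d\Big).
\]
\end{theorem}

\begin{proof}
Let $Z$ consist of the nodes in the second condition, the marked nodes and $U^+$. Then $|Z|\le2n/d^2$. Let $E'$ consist of the edited pairs and the edges of $G$ inside $Z$. By Lemma~\ref{lem:typ}(c), every set $S$ contains at most $(a+C)|S|$ pairs of $E'$. Therefore
\begin{equation}\label{eq:layer}
\sum_{\{j,k\}\in E'}\mu_p(x_j,x_k)\le K_p\int_0^\infty\#\big\{\{j,k\}\in E':x_j,x_k>r\big\}\,dr\le(a+C)K_p\,n .
\end{equation}
Both $\frac12(\ten T_W)_p(x)$ and $\tF_p(x)$ have the form $\sum_{\{j,k\}}\mu_p(x_j,x_k)\,\xi^{jk}$, where each $\xi^{jk}$ is a nonnegative vector whose entries sum to at most three. The two vectors $\xi^{jk}$ agree when $\{j,k\}\notin E'$. Indeed, such a pair is either an edge of neither graph, or lies in exactly one triangle, which is the same in both graphs and avoids $U$.

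Put $\lambda=\rho(\mathcal M)/(2-2\alpha)$. From \eqref{eq:conc}, \eqref{eq:layer} and $\|Mx\|_1\le1$ we get
\[
\|\bar F_p(x)-\lambda x\|_1\le C\big(\sqrt d+(1+a)K_p\big).
\]
At most $C|Z|$ triples have two nodes in $Z$. So more than $dn/(4\kappa)$ triples have no side in $E'$, and $\ten T_W$ equals one on these. The deletion argument in Lemma~\ref{lem:typ}(d) gives $\lambda\ge d/(4\kappa)$. If the residual above is at most $\lambda/2$, Lemma~\ref{lem:stab} completes the proof. Otherwise the claim follows from $\|x-\phi_p\|_1\le2$.
\end{proof}

For example, joining two nodes to the same $m$ others gives $a=2$, and the bound does not depend on $m$ as long as the second condition holds. The same edit raises the non-backtracking spectral radius to at least $\sqrt{m-1}$. It is the configuration of overlapping hubs identified in \cite{PC} as a cause of localization.

\section{Conclusion}\label{sec:conc}

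On the random networks studied here, the exponent of the power mean decides whether second order centrality describes the network as a whole or a vanishing fraction of it. The arithmetic mean and the $H$-eigenvector both localize. Every fixed negative exponent, including the harmonic mean, recovers the population centrality once the mean degree is large enough. The sufficient condition $\rho_p\ge2^{-1/p}$ can be checked from the computed eigenvalue alone.

Several questions remain. We have not determined the behaviour in the window $p_c<p<p_c+d^{-t}$, or how small the localized set is beyond $o(n)$. Our value of $d_0$ is very large, and the assumption of comparable triangle probabilities excludes power-law degree distributions. It would also be of interest to find the threshold for the Watts--Strogatz and local closure tensors of \cite{AHT}.

\end{document}
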